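# RATIONAL CONTACT NETWORKS: INCOMPLETENESS IN EVERY DIMENSION AND QUOTIENTS OF THE CONTACT CREMONA GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networks that alternate strict contact maps with prolonged base maps approximate contact flows on compact sets. We ask whether these blocks, taken to be rational with rational inverses, generate the group $G_n$ of birational contact maps of $\mathbb C^{2n+1}$. We prove that they fail to do so for every $n\ge1$, even after adding all blocks of a given bounded degree and all conjugates. For each $d$, we construct a surjective homomorphism from $G_n$ that kills every strict birational map, every birational prolongation, and every map of degree at most $d$. Its target is an infinite direct sum of copies of $\mathbb Z/2$ when $n=1$, and a free product of infinitely many such sums when $n\ge2$. Hence $G_n$ is neither simple nor perfect, and for $n\ge2$ every countable group embeds in one of its quotients. In each dimension we also give an explicit map with rational coefficients that is not a composition of strict and prolonged birational blocks. The obstruction concerns exact representation and places no limit on approximation.

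## 1 INTRODUCTION

A map with closed formulas in both directions can be run forward and backward without a solver. Contact architectures obtain such maps by composing simple blocks. The CONTACTNET of Anonymous (2026) alternates strict contact maps with prolongations of base maps. It approximates contact Hamiltonian flows on compact sets when both block families are sufficiently dense. Lowell et al. (2026) approximate every coorientation-preserving contactomorphism of $\mathbb R^{2n+1}$ on compact sets using two explicitly invertible layer types. We study the exact counterpart: if a contact map and its inverse are rational, is it a composition of such blocks?

In dimension three, a version of this question goes back to Klein (1926). He conjectured that prolonged plane Cremona maps and the Legendre transformation generate all birational contact maps. Gizatullin (2008) proved the statement for polynomial automorphisms, and Cerveau & Déserti (2016) record the birational case as open.

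A counterexample in dimension three would leave the architectural question unsettled. A few additional blocks might restore completeness. Higher dimensions might also behave differently, because their strict and prolonged classes are much larger. We exclude both possibilities by constructing a homomorphism that vanishes on all these blocks.

Our contributions are:

- **Quotients in every dimension.** For all $n,d\ge1$, we construct an infinitely generated quotient of $G_n$ in which strict maps, prolongations, and maps of degree at most $d$ are trivial. For $n\ge2$ it is an infinite free product.
- **Explicit missing maps.** For every $n$, we give a birational contact map over $\mathbb Q$ that no rational CONTACTNET represents. For $n=1$ this includes a negative answer to Klein's conjecture.
- **A dimension-independent degree inequality.** Both results follow from one estimate for Poisson brackets at the places of a curve. No classification of birational maps is used.

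Appendix D credits the earlier ideas behind the construction.

## 2 BIRATIONAL CONTACT MAPS AND THE FACTORIZATION PROBLEM

**Contact maps.** Let $x,p\in\mathbb C^n$, $u\in\mathbb C$, $\alpha=du-p\cdot dx$, and $K=\mathbb C(x,u,p)$. The *contact Cremona group* $G_n$ consists of the birational maps $g$ with $g^*\alpha\in K^\times\alpha$. A map has *degree at most $d$* if its components are polynomials of degree at most $d$ divided by one common such polynomial.

**The two block classes.** A map is *strict* if $g^*\alpha=\alpha$. It then preserves the Reeb field $\partial_u$, so
$$g(x,u,p)=\big(X(x,p),\ u+S(x,p),\ P(x,p)\big).\tag{1}$$
A birational base map $B(x,u)=(X,U)$ has the *prolongation*
$$\mathrm{pr}(B)(x,u,p)=\big(X,\ U,\ (U_x+U_up)(X_x+X_up)^{-1}\big).\tag{2}$$

A *rational* CONTACTNET is any finite composition of birational maps of the forms (1) and (2). Depth and block degrees are unrestricted. This includes the Legendre transformation, and the Legendre atoms and triangular blocks of Anonymous (2026) whenever their trainable functions are rational.

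**Homogeneous coordinates.** Put $\mathcal P=K(r)$, $q=(x,u)$, and $\pi=(-rp,r)$. Then
$$\vartheta=r\alpha=\sum_i\pi_i\,dq_i ,$$
and $\mathcal P$ carries the canonical Poisson bracket with $\{\pi_i,q_k\}=\delta_{ik}$.

An element $g\in G_n$ acts on $K$ by $f\mapsto f\circ g^{-1}$, and this action extends uniquely to an automorphism of $\mathcal P$ preserving $\vartheta$. Conversely, a $\mathbb C$-automorphism preserving $\vartheta$ commutes with the Euler derivation $E=r\partial_r$. It therefore preserves $K=\ker E$ and the line $K\alpha$. We identify $G_n$ with this automorphism group.

## 3 INVERTIBLE MAPS FROM A CUBIC COVER

**The cover.** Let $\omega=e^{2\pi i/3}$. For $n=1$, set $J=\{1\}$, adjoin a root of $s^3=x_1$, and let $Z$ be a point. For $n\ge2$, set $J=\{1,2,\dots\}$ and, for $j\in J$, adjoin a root of
$$s^3=x_n^3F_j,\qquad F_j=1+\sum_{i<n}x_i^{3(n+j)}.$$
In this case let $Z$ be the smooth cyclic triple cover of $\mathbb P^{n-1}$ with function field $\mathbb C(x_1,\dots,x_{n-1},s/x_n)$. Its geometric genus is $h^0(\mathcal O(j))+h^0(\mathcal O(n+2j))$, which is positive and strictly increasing in $j$. In particular, $Z$ is not uniruled.

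**Torus coordinates.** Define
$$Y_i=1+\omega^is+\omega^{2i}s^2u\quad(i=1,2,3),\qquad y_1=Y_1/Y_3,\quad y_2=Y_2/Y_3.$$
Then $\mathbb C(x,u,s)=\mathbb C(Z)(y_1,y_2)$. The conjugate momenta are determined by
$$\vartheta=\sum_{i=1}^3a_i\frac{dY_i}{Y_i}+\sum_{i<n}\beta_i\,dx_i,\qquad a_1+a_2+a_3=0.\tag{3}$$
Thus $\mathcal P(s)=\mathbb C(Z)(\beta,a_1,a_2,y_1,y_2)$, and $\{a_i,y_k\}=\delta_{ik}y_k$ for $i,k\le2$. The Galois generator $\sigma:s\mapsto\omega s$ permutes the $Y_i$ and the $a_i$ cyclically.

Let $A_j=\mathbb Za_1+\mathbb Za_2$. Give it the Euclidean norm in which $a_1,a_2,a_3$ are unit vectors at mutual angles of $120^\circ$. For $\chi\in\mathbb Z^2$ and $H=c_1a_1+c_2a_2$, write $\langle\chi,H\rangle=\chi_1c_1+\chi_2c_2$, so that $\{H,y^\chi\}=\langle\chi,H\rangle y^\chi$.

**The maps.** For a primitive $H\in A_j$, put $H_i=\sigma^iH$. Let $h_H$ fix $\mathbb C(Z)(\beta,a)$ and act by
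$$h_H:\ y^\chi\longmapsto y^\chi\prod_{i=0}^2H_i^{\langle\chi,H_i\rangle}.\tag{4}$$
Its inverse is obtained by negating the exponents of the $H_i$. It changes $\vartheta$ by $\sum_iH_i\,d\log H_i=d\sum_iH_i=0$, and it commutes with $\sigma$. It therefore restricts to an element of $G_n$.

## 4 EXACT FACTORIZATION THEORY

**The quotient.** Let $\mathbb E$ denote the direct sum of countably infinitely many copies of $\mathbb Z/2$.

**Theorem 4.1** (Quotients that kill the standard blocks). *For all $n,d\ge1$, there is a surjective homomorphism*
$$\Theta:G_n\longrightarrow\begin{cases}\mathbb E,&n=1,\\ \mathbb E*\mathbb E*\mathbb E*\cdots,&n\ge2,\end{cases}$$
*whose kernel contains every strict birational contact map, every prolongation of a birational base map, and every element of degree at most $d$.*

The proof occupies Appendices A–C. To a space $V$ of rational functions we attach integers $\lambda(V)$ that are additive under products of spaces. We call their zero sets *walls*. Each wall comes from a vector $H$ in a $G_n$-translate of some $A_j$.

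The central estimate says that a space on a wall has degree at least a constant times $|H|$ along Reeb lines, and along at least one family of momentum lines. Strict maps have degree one along the former, and prolongations have degree at most one along the latter. Neither can cross a wall with large $|H|$, whereas $h_H$ crosses exactly one. The value $\Theta(g)$ records, in order, the walls crossed between the coordinate functions and their images under $g$.

**Corollary 4.2** (No bounded-degree completion). *For all $n,d\ge1$, the strict maps, prolongations, and maps of degree at most $d$ in $G_n$ generate a proper normal subgroup when closed under conjugation. The group $G_n$ is neither simple nor perfect. If $n\ge2$, every countable group embeds in a quotient of $G_n$.*

**An explicit real example.** The obstruction also applies to real networks.

**Theorem 4.3** (A missing map in every dimension). *Let $n\ge1$ and $j=1$. Put $H=128a_1-a_2$ and $H'=128a_2-a_1$. The birational contact map $h_Hh_{H'}$ has rational coefficients in $(x,u,p)$. It agrees with no rational* CONTACTNET *on any nonempty open subset of $\mathbb R^{2n+1}$, even if the blocks have complex coefficients.*

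## 5 LIMITATIONS AND CONCLUSION

**Scope.** Every block is required to be birational. The results say nothing about exact factorization with radicals or transcendental activations, and they are compatible with the density theorems of Section 1. The constants are not optimized. We do not determine a generating set for $G_n$, and for $n=1$ our quotient is abelian.

**Conclusion.** Strict and prolonged blocks suffice for approximation, but their birational versions do not generate the birational contact maps in any dimension. No family of bounded degree closes the gap. From dimension five onward, the gap contains an infinite free product as a quotient.

## A DEGREES, LATTICES, AND WALLS

Fix an algebraic closure $\overline{\mathcal P}$. The bracket and $E$ extend to it uniquely. All valuations are trivial on $\mathbb C$.

**Systems.** A *system* is a nonzero finite-dimensional $\mathbb C$-subspace $V\subset\mathcal P$. The product $VV'$ is the span of the products of elements. For a valuation $v$, put $v(V)=\min_{f\in V}v(f)$, so that $v(VV')=v(V)+v(V')$. The *coordinate system* is
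$$V_*=\operatorname{span}(1,x_1,\dots,x_n,u,p_1,\dots,p_n).$$

**Lattices.** A *lattice of type $j$* is the image $A$ of $A_j$ under an automorphism of $\overline{\mathcal P}$ that extends an element of $G_n$. We transport $\mathbb C(Z),\beta,a,y,\sigma$ along that automorphism and keep their names. Thus $Ea_i=a_i$, while $y_1,y_2$ and the elements of $\mathbb C(Z)$ are algebraic over $K$. Put
$$k_A=\mathbb C(Z)(\beta,a_1,a_2),\qquad R_A=k_A[y_1^{\pm1},y_2^{\pm1}],\qquad\mathcal P_A=k_A(y_1,y_2).$$
A *monomial* is an element $cy^\chi$ with $c\in k_A^\times$.

**Lemma A.1** (Intrinsic data). *The field $\mathcal P_A$, its monomials, the ring $R_A$, the norm, and the type depend only on the subset $A\subset\overline{\mathcal P}$. If $A'\subset A$ are lattices, then $A'=A$.*

*Proof.* Since $\sigma a_1\ne a_1$, the cyclic cubic extension $\mathcal P_A$ equals $\mathcal P(A)$. The monomials are its joint eigenvectors for the derivations $\{H,\cdot\}$ with $H\in A$, and they span $R_A$. The norm is the unique Galois-invariant Euclidean norm whose shortest nonzero lattice vectors have length one.

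The field $\mathcal P_A$ is purely transcendental over $\mathbb C(Z)$. For $n\ge2$, the regular $(n-1)$-forms on a smooth projective model of $\mathcal P_A$ therefore have dimension equal to the geometric genus of $Z$. This determines $j$.

If $A'\subset A$, the two lattices have the same rational span, and hence the same field and monomials. Each consists of the elements of that span whose eigenvalues on all monomials are integers. □

**Rulings.** A *ruling* $\rho$ is a presentation $\mathcal Q=k(m,\tau)$ of a finite extension of $\mathcal P$ inside $\overline{\mathcal P}$ with these properties:

- The elements $m,\tau$ are algebraically independent over $k\supset\mathbb C$.
- The field $k$ is closed under the bracket and commutes with $m$ and $\tau$.
- Either $\{m,\tau\}=1$ (the *additive* case) or $\{m,\tau\}=\tau$ (the *multiplicative* case).

We use three kinds.

| Ruling | $\mathcal Q$ | $\tau$ | $m$ | Case |
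|---|---|---|---|---|
| Reeb | $\mathcal P$ | $u$ | $r$ | additive |
| Momentum, $1\le i\le n+1$ | $\mathcal P$ | $\pi_i$ | $-q_i$ | additive |
| Torus ruling of $A$, $i=1,2$ | $\mathcal P_A$ | $y_i$ | $a_i$ | multiplicative |

In each case $k$ is generated by the remaining canonical coordinates, together with $\mathbb C(Z)$ in the last row.

Write $F=k(m)$. After multiplication by a common factor, a system $V$ consists of polynomials in $F[\tau]$ with no common divisor. Let $\deg_\rho V$ be their maximal degree. Equivalently,
$$\deg_\rho V=-\sum_v\deg(v)\,v(V),\tag{5}$$
where $v$ runs over the places of $\mathcal Q/F$. The degree is additive under products, monotone under inclusion, and unchanged by a common factor.

**Normal forms and width.** Fix $A$ and $V$. Choose $R\in\mathcal P_A^\times$ such that $RV$ lies in the factorial ring $R_A$ and has greatest common divisor one. Since $\sigma$ fixes $V$ pointwise, $\sigma R/R$ is a unit of $R_A$. Therefore
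$$U(V)=R\cdot\sigma R\cdot\sigma^2R\cdot V^3$$
lies in $R_A$, has greatest common divisor one, and is fixed pointwise by $\sigma$. A different choice of $R$ multiplies it by an element of $k_A^\times$, because $y^\chi$ has Galois norm one. We may take $U(VV')=U(V)U(V')$.

Let $M(V)$ be the set of monomial terms of elements of $U(V)$, and call the set of their exponents the *support*. Both sets are $\sigma$-invariant. The two coordinate projections of the support thus have the same diameter, which we write as $3W_A(V)$. The *width* $W_A(V)$ is the degree of $V$ along either torus ruling of $A$. In particular, it is additive and monotone.

For every $g\in G_n$,
$$W_A(gV_*)\ge1.\tag{6}$$
Otherwise $\{a_1,\cdot\}$ would kill all ratios of elements of $gV_*$. These generate $K$, so the derivation would also kill $y_1$, which is algebraic over $K$.

**Lemma A.2** (The chain of a primitive vector). *Let $H\in A$ be primitive. Suppose $v$ is a $\mathbb Z$-valued valuation of $\mathcal P_A$ with $v(H)=1$ whose valuation ring is closed under the bracket. Then, for some integer $\kappa$, its values on monomials are*
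$$v_\kappa(cy^\chi)=\operatorname{ord}_H(c)+\kappa\langle\chi,H\rangle,\tag{7}$$
*where $\operatorname{ord}_H$ is the order of vanishing along the linear form $H$ in $a_1,a_2$. Every integer $\kappa$ occurs.*

*Proof.* Complete $H$ to a basis $H,H'$ of $A$, and let $y,y'$ be the dual characters. The field $k'=\mathbb C(Z)(\beta,H',y')$ commutes with $H$ and $y$, and $\{H,y\}=y$.

Take $f\in k'^\times$. Write $y=H^\kappa y_0$ and $f=H^cf_0$ with $y_0,f_0$ units for $v$. Then $\{H,y_0\}=y_0$ and $\{H,f_0\}=0$, so
$$0=\frac{\{y,f\}}{yf}=-\frac cH+\frac{\{y_0,f_0\}}{y_0f_0}.$$
The last term has no pole, which forces $c=0$. Hence $v$ is trivial on $k'$ and is the $H$-adic valuation on $k'(H)$. This gives (7).

Conversely, the $H$-adic valuation of $k'(yH^{-\kappa})(H)$ satisfies the hypotheses and realizes $\kappa$. □

**Walls.** We call $(v_\kappa)_{\kappa\in\mathbb Z}$ the *chain* of $(A,H)$. By the two lemmas, the chain and the notion of consecutive members depend only on $A$ and $\pm H$.

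A *wall* consists of a lattice $A$ and two consecutive members of the chain of a primitive $H\in A$ with $|H|\ge128$. Galois-conjugate walls are identified. The *norm* of the wall is $|H|$, and its *type* is that of $A$. For the wall $\{v_\kappa,v_{\kappa+1}\}$, define
$$w_V(\kappa)=\min_{f\in M(V)}v_\kappa(f),\qquad\lambda(V)=w_V(\kappa+1)-w_V(\kappa).\tag{8}$$

The function $w_V$ is a minimum of affine functions, so it is concave. It is defined up to an additive constant. The integer-valued function $\lambda$ is therefore determined by the wall up to an overall sign. By Gauss's lemma, taking the minimum of (7) over monomial terms defines a valuation on $R_A$. Hence
$$\lambda(VV')=\lambda(V)+\lambda(V').$$

The wall *passes through* $V$ if $\lambda(V)=0$. It *separates* $V$ and $V'$ if $\lambda(V)\lambda(V')<0$, in which case it passes through $V^{|\lambda(V')|}V'^{|\lambda(V)|}$. The group $G_n$ permutes the walls and preserves these relations, as well as norms and types.

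## B PROOF OF THE WALL INEQUALITY

Fix a lattice $A$ and a ruling $\rho$. The algebra $\mathcal Q\otimes_{\mathcal P}\mathcal P_A$ is either a cyclic cubic extension of $\mathcal Q$ or a product of three copies of $\mathcal Q$. It defines a possibly disconnected triple cover of $\mathbb P^1_F$ with deck transformation $\sigma$.

Throughout this appendix, $v$ runs over the normalized places of this cover, and **every sum over places is weighted by the residue degree over $F$**. Write $\mathcal O_v$ for the valuation ring, $t$ for a uniformizer, and $e_v\in\{1,3\}$ for the ramification index. Define
$$z_v=-\min\big(v(a_1),v(a_2)\big),\qquad N(A,\rho)=\sum_vz_v.$$
Any basis of the complex span of $A$ gives the same $z_v$. In particular, $z_{\sigma v}=z_v$.

**Proposition B.1** (Wall inequality). *The integer $N(A,\rho)$ is nonnegative. If a wall of $A$ with norm $|H|$ passes through a system $V$, then*
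$$\deg_\rho V\ \ge\ \frac{|H|}{48}\,N(A,\rho)\,W_A(V).\tag{9}$$

Two local lemmas precede the proof.

**Lemma B.2** (Brackets at a place). *The following hold at every place $v$.*

1. *We have $v(\{f,g\})\ge v(f)+v(g)-e_v$. If $e_v=1$, then $\mathcal O_v$ is closed under the bracket.*
2. *We have $z_v\ge0$, and $z_v\ge1$ if $e_v=3$.*
3. *If $H\in A$ is primitive and $v(H)>-z_v$, then $e_v=1$ and $v(H)\le1$.*

*Proof.* The Poisson bivector is $\Pi=\Pi_k+\partial_m\wedge\partial_\tau$ or $\Pi=\Pi_k+\partial_m\wedge\tau\partial_\tau$. The derivations of $F$, and the fields $\partial_\tau$ and $\tau\partial_\tau$, are regular on all of $\mathbb P^1_F$. So $\Pi$ and $\Pi\wedge\Pi$ are regular there. They remain regular at unramified places of the cover.

Let $t_0$ be a uniformizer of the place below $v$, and let $\xi_1,\dots,\xi_{2n+1}$ be a transcendence basis of $F$ over $\mathbb C$. Put
$$\Lambda=\mathcal O_v\frac{dt}t+\sum_i\mathcal O_v\,d\xi_i .$$
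This module contains $df/f$ for every nonzero $f$. Because $t_0$ is $t^{e_v}$ times a unit, the forms $dt_0/t_0,d\xi_i$ are another basis of it.

In the coordinates $t_0,\xi_i$, each term of $\Pi$ or $\Pi\wedge\Pi$ contains $\partial_{t_0}$ at most once. Hence both multivectors take values of valuation at least $-e_v$ on elements of $\Lambda$. This proves (1).

Suppose $e_v=3$. Then $\sigma$ fixes $v$ and acts trivially on its residue field. The relations $\sigma y_1=y_2/y_1$ and $\sigma y_2=1/y_1$ show that the $y_i$ are units whose residues are cube roots of unity. Thus $dy_i/y_i\in t\Lambda$. Also $z_v\ne0$: otherwise the residues of $a_1,a_2,a_3$ would be equal, nonzero, and of sum zero.

At any place, $\Pi\wedge\Pi$ takes a nonzero constant value on
$$(da_1,\ dy_1/y_1,\ da_2,\ dy_2/y_2).$$
If $z_v<0$, then $da_1,da_2\in t\Lambda$. That constant would have valuation at least $2-1$ when $e_v=1$, and at least $4-3$ when $e_v=3$. This is impossible, which proves (2).

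For (3), the elements $H,\sigma H$ form a basis of the complex span of $A$. They cannot both have valuation greater than $-z_v$, so $\sigma$ does not fix $v$ and $e_v=1$. Choose $\chi$ with $\langle\chi,H\rangle=1$. Applying (1) to $\{H,y^\chi\}=y^\chi$ gives $v(H)\le1$. □

**Lemma B.3** (Cancellation between monomials). *Put $U=U(V)$, $M=M(V)$, and $L=3W_A(V)$. At every place,*
$$v(U)\le v(M)+8Lz_v .$$

*Proof.* The derivation $D_i=\{a_i,\cdot\}$ multiplies $cy^\chi$ by $\chi_i$. Each coordinate takes at most $L+1$ values on the support. By Lagrange interpolation, every monomial term of an element of $U$ is obtained from that element by a polynomial in $D_1,D_2$ of degree at most $2L$ with complex coefficients.

If $z_v\ge1$, each $D_i$ lowers $v$ by at most $z_v+e_v\le4z_v$. This gives the claim.

Let $z_v=0$. Then $e_v=1$, and the $D_i$ preserve $\mathcal O_v$. If both also preserve $t\mathcal O_v$, neither lowers $v$, and the claim follows again.

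Otherwise we may assume that $D_1t$ is a unit. Then $D_1f/f$ has a pole whenever $v(f)\ne0$. This ratio is constant for a monomial, so all monomials are units. Thus $R_A\subset\mathcal O_v$ and $v(M)=0$.

The derivation $D_2-(D_2t/D_1t)D_1$ preserves $\mathcal O_v$ and kills $t$, so it descends to the residue field. There it kills $k_A$ and sends the residue of $y_2$ to itself. That residue is therefore transcendental over $k_A$. It follows that the prime ideal $R_A\cap t\mathcal O_v$ is not maximal. It has height at most one and is principal. Since $U$ has no common divisor, $v(U)=0$. □

*Proof of Proposition B.1.* Nonnegativity of $N=N(A,\rho)$ follows from Lemma B.2. We first count the places that induce members of the chain, and then estimate their contribution to the degree.

Put $\nu_v=v(H)+z_v\ge0$ and $S=\{v:\nu_v>0\}$. The product formula gives $\sum_v\nu_v=N$. Any two conjugates of $H$ are linearly independent, so $S,\sigma S,\sigma^2S$ are disjoint. Hence
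$$\sum_{v\in S}z_v\le N/3.$$
By Lemma B.2, $\nu_v\le z_v+1$ on $S$. The places in $S$ with $z_v\ge1$ thus have $\nu_v\le2z_v$, and they contribute at most $2N/3$ to $\sum\nu_v$.

Call the other places of $S$ *good*. They satisfy $z_v=0$, $e_v=1$, and $v(H)=\nu_v=1$, so their total degree is at least $N/3$. Together with their $\sigma$-translates, they have total degree at least $N$. By Lemmas A.2 and B.2, each good place agrees on monomials with $v_\kappa$ for some **integer** $\kappa$.

Use the notation of Lemma B.3. Choose $f\in M$ whose exponent $\chi$ satisfies $|\chi_1|\ge L/2$. In the dual Euclidean norm, $|\chi|\ge L/2$. Define
$$b(v)=\frac13\sum_{i=0}^2v(\sigma^if)-v(M).$$
Because $M$ is $\sigma$-invariant, $b(v)\ge0$ and $b(\sigma v)=b(v)$. The product formula gives $\sum_vb(v)=-\sum_vv(M)$.

Let the wall be $\{v_{\kappa_0},v_{\kappa_0+1}\}$. By hypothesis, $w_V(\kappa_0)=w_V(\kappa_0+1)$. By concavity, this common value $\bar w$ is the maximum of $w_V$ on $\mathbb Z$.

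Put $c_i=\langle\sigma^i\chi,H\rangle$, so that $c_0+c_1+c_2=0$. Evaluating (7) at $\kappa_0$ and at $\kappa_0+1$ shows
$$v_{\kappa_0}(\sigma^if)-\bar w\ge\max(0,-c_i).$$
The sum $\sum_iv_\kappa(\sigma^if)$ does not depend on $\kappa$. At a good place we also have $v(M)=w_V(\kappa)\le\bar w$. Therefore
$$b(v)\ge\frac13\sum_i\max(0,-c_i)=\frac13\max_i|c_i|\ge\frac13\cdot\frac{\sqrt3}2|\chi||H|\ge\frac{L|H|}8 .$$
The factor $\sqrt3/2$ arises because the six vectors $\pm\sigma^i\chi$ are spaced at $60^\circ$.

Finally, $U$ is a multiple of $V^3$ and the cover has degree three. Equation (5), Lemma B.3, and $|H|\ge128$ give
$$9\deg_\rho V=-\sum_vv(U)\ge\sum_vb(v)-8LN\ge LN\Big(\frac{|H|}8-8\Big)\ge\frac{LN|H|}{16}.$$
Substituting $L=3W_A(V)$ proves (9). □

The inequality is useful only when $N(A,\rho)\ge1$. The next lemma uses the non-uniruledness of $Z$ to secure this.

**Lemma B.4** (Nonvanishing of $N$). *Let $A$ be a lattice.*

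1. *We have $N(A,\rho)\ge1$ for the Reeb ruling and for at least one momentum ruling.*
2. *If $N(A,\rho)=0$ for both torus rulings of a lattice $A'$, then $A'=A$.*

*Proof.* Suppose $N(A,\rho)=0$. Then every $z_v$ vanishes, and the cover is unramified by Lemma B.2. The projective line is geometrically simply connected. Hence the compositum $\mathcal Q\mathcal P_A$ is $F'(\tau)$ for a finite extension $F'$ of $F$. On this field, $\{m,\cdot\}$ is $\partial_\tau$ or $\tau\partial_\tau$.

The $a_i$ have no poles, so they lie in $F'$. We also have $\mathbb C(Z)\subset F'$, since otherwise the $\tau$-lines would map to a covering family of rational curves in $Z$.

Thus $m$ commutes with $\mathbb C(Z)(a_1,a_2)$. This field is Poisson commutative of transcendence degree $n+1$, so its differentials span a Lagrangian subspace for $\Pi$. The form $dm$ must lie in that subspace, and $m$ is algebraic over the field. Consequently
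$$c_i:=\frac{\{m,y_i\}}{y_i}=\frac{\partial m}{\partial a_i}$$
is algebraic over $F'$, and therefore belongs to $F'$.

The nonzero rational function $y_i\in F'(\tau)$ satisfies $\partial_\tau y_i=c_iy_i$ or $\tau\partial_\tau y_i=c_iy_i$. In the additive case this forces $c_i=0$. In the multiplicative case it forces $c_i\in\mathbb Z$. In both cases,
$$m-c_1a_1-c_2a_2\quad\text{is algebraic over }\mathbb C(Z).\tag{10}$$
In particular, $E$ kills this element.

For the Reeb ruling, (10) contradicts $Er=r$. If it held for all momentum rulings, the $n+1$ independent functions $q_i$ would be algebraic over a field of transcendence degree $n-1$. This proves (1).

For a torus ruling of $A'$, the element in (10) is also fixed by $E$, so it is zero. Both generators of $A'$ then lie in $A$. Lemma A.1 proves (2). □

## C PROOF OF THE QUOTIENT AND INCOMPLETENESS THEOREMS

**Lemma C.1** (Standard blocks cross no wall). *No wall passes through a translate $gV_*$. If $g$ is strict or is a prolongation, no wall separates $V_*$ and $g^{-1}V_*$. If $g$ has degree at most $d$, no wall of norm greater than $48d$ separates them.*

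*Proof.* The system $g^{-1}V_*$ is spanned by $1$ and the components of $g$. Suppose a wall of $A$ passes through
$$V=V_*^{\,i}(g^{-1}V_*)^k,\qquad i,k\ge0,\quad i+k>0.$$
By (6), $W_A(V)\ge i+k$.

If $g$ has degree at most $d$, then $\deg_\rho V\le(i+k)d$ for the Reeb ruling. If $g$ is strict, (1) gives the same bound with $d=1$.

If $g$ is a prolongation, its lift to $\mathcal P$ acts on $q$ independently of $\pi$ and is linear in $\pi$. After multiplication by the transformed $r$, every element of $g^{-1}V_*$ is linear in $\pi$. Hence $\deg_\rho V\le i+k$ for every momentum ruling.

In each case Lemma B.4 supplies one of these rulings with $N(A,\rho)\ge1$. Proposition B.1 then gives $|H|\le48d$, with $d=1$ for strict maps and prolongations. Since walls have norm at least $128$, the separation claims follow. Taking $g$ to be the identity and translating by $G_n$ proves the first claim. □

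**Peaks.** Let $V$ be a translate of $V_*$, and fix a chain with $|H|\ge128$. By (6), the support of $V$ contains a nonzero $\chi$. The numbers $\langle\sigma^i\chi,H\rangle$ take both signs, so $w_V(\kappa)\to-\infty$ as $\kappa\to\pm\infty$.

By Lemma C.1, no two consecutive values of the concave function $w_V$ are equal. It therefore has a unique maximizer, which we call the *peak* of $V$. The walls of this chain that separate two translates are exactly those between their peaks.

For $A=A_j$, the map $h_H$ is an automorphism of $R_A$ commuting with $\sigma$. We may thus take $U(h_HV)=h_HU(V)$. Equations (4) and (7) give three facts:

- The map $h_H$ preserves $W_A$.
- On the chain of $H$, it satisfies $w_{h_HV}(\kappa)=w_V(\kappa+1)$, so it moves the peak by one.
- It leaves $w_V$ unchanged on the chain of any primitive vector outside $\{\pm\sigma^iH\}$.

**Lemma C.2** (Walls of different lattices do not meet). *Let $V$ be a nonempty product of translates of $V_*$. All walls through $V$ belong to one lattice.*

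*Proof.* Suppose walls of $A$ and $A'$ pass through $V$. We may assume $W_{A'}(V)\le W_A(V)$, and both widths are positive by (6). For either torus ruling $\rho$ of $A'$, Proposition B.1 gives
$$W_{A'}(V)=\deg_\rho V\ge\frac{128}{48}\,N(A,\rho)\,W_A(V).$$
Thus $N(A,\rho)=0$ for both rulings, and Lemma B.4 gives $A=A'$. □

**Lemma C.3** (Finiteness). *Only finitely many walls separate two given translates of $V_*$.*

*Proof.* We may take $V=V_*$ and $V'=gV_*$. Let $D$ bound the degrees of $g$ and $g^{-1}$. Up to common factors, $V'\subset V^D$ and $V\subset V'^D$. For every lattice, the two widths therefore differ by a factor of at most $D$.

A separating wall passes through $V^iV'^k$, where $i=|\lambda(V')|$ and $k=|\lambda(V)|$. For the Reeb ruling, (9) gives
$$(i+k)D\ge\frac{|H|}{48}\big(iW_A(V)+kW_A(V')\big).$$
Hence $|H|\le48D$ and the smaller width is at most $D$. Both widths are then at most $D^2$.

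Each support is $\sigma$-invariant, so its convex hull contains the origin. Its exponents thus satisfy $|\chi_1|,|\chi_2|\le3D^2$. By (8), the absolute value of $\lambda$ on a system is at most the maximum of $|\langle\chi,H\rangle|$ over its support. The integers $i$ and $k$ are therefore bounded in terms of $D$.

For each of these finitely many pairs $(i,k)$, Lemma C.2 allows at most one lattice. That lattice has finitely many vectors of norm at most $48D$. Each of their chains has finitely many walls between the two peaks. □

*Proof of Theorem 4.1.* We first choose a norm threshold. The widths $W_{A_j}(V_*)$ have a bound $W_0$ independent of $j$. This needs checking only for $n\ge2$. There $s$, $u$, and the $Y_i$ are fixed rational functions of $y$, and
$$x_n=s/F_j^{1/3},\qquad d\log s=d\log x_n+\tfrac13\,d\log F_j.$$
Equation (3) then expresses the momenta as rational functions of $y$ over $k_{A_j}$, with degrees bounded independently of $j$.

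Fix $R_0>\max(128,48d,48W_0)$, and retain only walls of norm at least $R_0$. Let $\mathcal N$ be the infinite set of their norms. Define
$$\Gamma=\mathop{\ast}_{j\in J}\ \bigoplus_{\mathcal N}\mathbb Z/2 .$$
Label each wall by the generator given by its type and norm.

**Definition of the homomorphism.** Let $V,V'$ be translates of $V_*$. Each separating wall has a unique crossing time $\theta\in(0,1)$, given by
$$(1-\theta)\lambda(V)+\theta\lambda(V')=0.$$
Let $\Theta(V,V')$ be the product of the labels in order of crossing time. This product is finite by Lemma C.3. Crossing times are rational, so walls with the same time pass through a common product $V^iV'^k$. By Lemma C.2 they have the same type, and their labels commute. Thus $\Theta(V,V')$ is well defined. It is $G_n$-invariant, and $\Theta(V',V)=\Theta(V,V')^{-1}$.

**The triangle relation.** We claim that any three translates satisfy
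$$\Theta(V,V')\,\Theta(V',V'')\,\Theta(V'',V)=1.\tag{11}$$
Place them at the vertices of a plane triangle, and extend each $\lambda$ affinely. No $\lambda$ vanishes at a vertex. The walls that meet the triangle therefore give finitely many chords, counted with multiplicity.

Two chords that meet have a common point with rational barycentric coordinates. Their walls then pass through a common product of $V,V',V''$. By Lemma C.2, their labels commute.

The word in (11) lists the endpoints of the chords around the boundary, so each chord occurs twice. Choose a chord whose two occurrences are closest together in the word. Every chord occurring between them occurs there exactly once, and so meets the chosen chord. The chosen label commutes past those labels and cancels with its second occurrence. Induction on the number of chords proves (11).

Set $\Theta(g)=\Theta(V_*,gV_*)$. By (11) and invariance,
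$$\Theta(gg')=\Theta(V_*,gV_*)\,\Theta(gV_*,gg'V_*)=\Theta(g)\Theta(g').$$
Lemma C.1 places the three stated classes in the kernel.

**Surjectivity.** Let $H\in A_j$ be primitive with $|H|\ge R_0$. Suppose a retained wall of a lattice $A'$ separates $V_*$ and $h_HV_*$. It passes through some $V=V_*^{\,i}(h_HV_*)^k$ with $i,k>0$. Since $h_H$ preserves $W_{A_j}$, either torus ruling $\rho$ of $A_j$ satisfies
$$(i+k)W_0\ge\deg_\rho V\ge\frac{R_0}{48}\,N(A',\rho)\,(i+k).$$
The choice of $R_0$ forces $N(A',\rho)=0$ for both rulings. Hence $A'=A_j$ by Lemma B.4.

By the description of peaks, exactly one wall of $A_j$ separates the two systems, and its norm is $|H|$. So $\Theta(h_H)$ is the generator labelled $(j,|H|)$. Every generator of $\Gamma$ arises in this way. □

*Proof of Corollary 4.2.* The three classes lie in the proper normal subgroup $\ker\Theta$, which is nontrivial. The target maps onto $\mathbb E$, so $G_n$ is neither simple nor perfect.

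For $n\ge2$, the target maps onto every countable group generated by involutions. Every countable group embeds in such a group: use its left regular action and write each permutation as a product of two permutations of order at most two. □

*Proof of Theorem 4.3.* Let an automorphism of $\mathbb C$ act on coefficients while fixing $x,u,p,r,s$. It either fixes the $Y_i$ and $a_i$ or exchanges the indices $1$ and $2$. It therefore fixes or exchanges the commuting maps $h_H$ and $h_{H'}$. Their product $g$ is fixed in both cases, so it has rational coefficients.

The vector $H$ is primitive, $|H|^2=128^2+128+1$, and $H'\notin\{\pm\sigma^iH\}$. Thus $g$ moves the peak of $V_*$ on the chain of $H$ by one. Some wall consequently separates $V_*$ and $gV_*$.

Suppose $g=g_1\cdots g_l$ with each $g_i$ strict or a prolongation. Both classes are closed under inversion. By Lemma C.1 and $G_n$-invariance, the function $\lambda$ of that wall has the same nonzero sign on all of
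$$V_*,\quad g_1V_*,\quad g_1g_2V_*,\quad\dots,\quad gV_*.$$
This is a contradiction. Finally, rational maps that agree on a nonempty real open set are equal, since such a set is Zariski dense. □

## D ADDITIONAL RELATED WORK

**Cremona groups.** The failure of bounded-degree generation for ordinary Cremona groups of rank at least three goes back to Hudson and to Pan (1999). Lamy & Zimmermann (2020) and Blanc et al. (2021) construct homomorphisms to free products of elementary abelian 2-groups by counting Sarkisov links. The form of our target group and the idea of counting special crossings come from that work. The use of segments and triangles of linear systems follows the approach to the Sarkisov program in Hacon & McKernan (2013).

Those theorems do not give Theorem 4.1, whose homomorphism must kill an entire prolonged Cremona group while remaining nontrivial on contact maps. Proposition B.1 plays the role of a Noether–Fano inequality. Poisson regularity takes the place of the minimal model program, and Lemma A.2 supplies the integrality that makes the inequality work.

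**The explicit maps.** Products of powers of linear forms, as in (4), are familiar from the Horn–Kapranov parametrization (Kapranov, 1991). Here the cubic symmetry makes each orbit $H,\sigma H,\sigma^2H$ sum to zero, so that one primitive vector defines a contact map. The same symmetry gives the three disjoint sets of places in the proof of Proposition B.1.

**Contact groups.** In dimension three, Cerveau & Déserti (2016) prove non-simplicity for the strict birational group and for the polynomial contact group. Corollary 4.2 treats the full birational contact group in every odd dimension at least three.
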